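# The Redundancy Threshold of CHEM: When a Calibrated Hallucination Score Bounds the Reconstruction Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conformal Hallucination Estimation Metric (CHEM) scores an image reconstruction model by how far the true dictionary coefficients fall outside intervals calibrated at a level $\alpha$. Its known lower bound in terms of the reconstruction error assumes that these intervals miss most of the error. This paper determines when that assumption can be removed. Consider images with $t$ pixels and a dictionary with $n$ atoms, fixed before the model is chosen. If $\alpha n<t$, we construct for every dictionary a random artifact whose CHEM is exactly zero at every amplitude, although its mean squared distance from white noise is at most $\alpha n/t$ per pixel. If $n/t$ tends to a limit above $1/\alpha$, we show that a random tight frame, with high probability, makes CHEM at least proportional to the part of the error that cannot be predicted from the interval radii. This holds for all models and all calibrated radii at once. As the redundancy grows, the optimal proportionality constant converges to the score of white noise. At the level $\alpha=0.01$ used in the original experiments, the threshold is a redundancy of $100$.

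## 1. Introduction

Learned reconstruction methods can produce plausible details that are absent from the scene. Li, Rosellon-Inclan, Kutyniok and Starck [1] proposed CHEM to measure this effect. The prediction is expanded in a wavelet or shearlet dictionary, and each coefficient receives a conformal interval with miscoverage $\alpha$. The score is the mean distance of the true coefficients from their intervals.

To compare models by this score, one needs to know what a small value certifies. Theorem 2.8 of [1] bounds CHEM from below by a multiple of the mean coefficient error. It relies on Assumption 2.7 there, which says that the intervals absorb only a small fraction of that error. The intervals, however, are calibrated on the model being tested, and they grow with its artifacts. The closing section of [1] suggests adapting the dictionary to improve detection. We ask what any choice of dictionary can guarantee without the assumption.

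The answer depends on whether $\alpha n$, the expected number of flagged coefficients, exceeds $t$, the number of degrees of freedom of the error.

### 1.1 Related Work

CHEM builds on conformalized quantile regression [2] and its extension to inverse problems [3]. Other analyses trace hallucinations to the null space of the forward operator [4, 5, 6] or to a tradeoff between perception and uncertainty [7]. They do not concern calibrated scores. To our knowledge, the bounds in [1] are the only previous lower bounds for CHEM.

Our construction projects a Gaussian vector onto a polytope. Rothvoss [8] used such a projection to make many constraints tight in discrepancy theory. Counting tight constraints through Stein's identity is familiar from shape-restricted regression and the Lasso [9, 10]. Here the polytope is chosen by a fixed point argument, so that *every* constraint is tight with at least a prescribed probability.

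Our lower bound is related to list decoding, since an error with a small score agrees with the interval endpoints in many coordinates. List-decodable regression is studied in [11, 12]. The identifiability argument in [12] compares candidates in pairs and uses $O(t/\alpha^3)$ samples, in a model that also allows corrupted covariates. We borrow three other ideas:

- the union bound over independent codewords of Zyablov and Pinsker [13] (see [14] for recent results on list recovery);
- the erasure robustness of Gaussian frames, due to Wang [15];
- the dichotomy between uniform and rapidly growing subsets of a metric space [16].

That a Gaussian constant should appear is suggested by the near normality of typical projections [17]. Our errors may depend on the dictionary, so those results do not apply directly.

### 1.2 Contributions

- **Artifacts with zero score.** For every dictionary with $\alpha n<t$, we construct a high-dimensional random artifact of arbitrary amplitude with zero CHEM. It can be confined to any subspace of dimension greater than $\alpha n$, such as a large null space of the forward operator.
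- **A lower bound for all models.** For fixed redundancy above $1/\alpha$ and $t\to\infty$, a random tight frame bounds CHEM from below by the unpredictable part of the error. No assumption on the width or the complexity of the intervals is needed beyond calibration.
- **The optimal constant.** The best asymptotic constant over all normalized dictionaries is positive exactly when the redundancy exceeds $1/\alpha$. It never exceeds the score of white noise. It approaches that value once the redundancy is large compared with $\alpha^{-1}\log\log(1/\alpha)$.

### 1.3 Impact and Future Directions

At $\alpha=0.01$, the construction applies to every orthonormal wavelet basis and to every shearlet system with fewer than $100$ real subbands of the size of the image. It also applies to any learned dictionary of redundancy below $100$, as long as that dictionary is fixed before the model. It therefore matters most when CHEM serves as a benchmark or a training target. We do not claim that the networks tested in [1] behave in this way.

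## 2. Methodology

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The Euclidean and operator norms are both denoted by $\|\cdot\|$.

A dictionary is a matrix $W\in\mathbb R^{n\times t}$ whose rows $w_j$ are called atoms. Its redundancy is $n/t$. It is *normalized* if $\frac1n\sum_j\|w_j\|^2=1$. It is a *tight frame* if $W^\top W=\frac nt I$, that is, if it is a Parseval frame rescaled to be normalized.

Let $Z$ be standard normal, and define $z_\alpha$ by $\mathbb P(|Z|>z_\alpha)=\alpha$. Put
$$\gamma(\alpha):=\mathbb E(|Z|-z_\alpha)_+,\qquad \ell:=\sqrt{2\log(e/\alpha)}.$$
Thus $\gamma(\alpha)$ is the score of unit white noise for atoms of norm one, and $\gamma(\alpha)\sim\alpha/\ell$ as $\alpha\to0$. Throughout, the level $\alpha$ lies in $(0,1/2)$, so $\log\ell>0.6$.

### 2.2 Calibrated residuals

A model $\Phi$, possibly stochastic, reconstructs an image $Y\in\mathbb R^t$ from data $X$. CHEM depends only on the joint law of the residual $U=\Phi(X)-Y$ and the radii $R\in[0,\infty)^n$, which may depend on $X$.

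**Definition 2.1 (CHEM [1]).** For $\theta\in(0,\infty]$, let
$$\mathrm H^\theta(U,R):=\frac1n\sum_{j=1}^n\mathbb E\min\big\{(|\langle w_j,U\rangle|-R_j)_+,\,\theta\big\},\qquad \mathrm H:=\mathrm H^\infty.$$
We call $(U,R)$ *calibrated at level $\alpha$* if, for all $j$,
$$\mathbb P(|\langle w_j,U\rangle|>R_j)\le\alpha\le\mathbb P(|\langle w_j,U\rangle|\ge R_j).\tag{1}$$

The left inequality is coverage, and the right one excludes needlessly wide intervals. For constant radii, (1) says that $R_j$ is a $(1-\alpha)$-quantile. Conformal calibration on $N$ samples gives the right inequality with $\alpha-\frac1{N+1}$ in place of $\alpha$ [1, Section 2.3]. Our lower bound uses only that inequality.

### 2.3 Quantification of unpredictable errors

A deterministic residual has zero CHEM in every dictionary. More generally, if the residual is a function of $X$, then the radii can equal its coefficient magnitudes. A lower bound must therefore discount whatever the radii reveal.

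**Definition 2.2 (Predictability).** For $r>0$, let
$$Q(r):=\sup_\Psi\ \mathbb P\big(\|U-\Psi(R)\|<r\sqrt t\big),$$
where $\Psi$ ranges over measurable maps.

A small $Q(r)$ means that a root mean squared error of at least $r$ usually remains after the best correction based on the radii.

**Remark 2.3.** There are two simple ways to bound $Q$. First, $\Phi(X)-\Psi(R)$ is an estimator of $Y$. So $Q(r)\le p$ for every model if no estimator achieves root mean squared error below $r$ with probability greater than $p$. Second, for constant radii and any $u>0$,
$$Q(r)\le\mathbb P\big(\|U\|^2<(r^2+u^2)t\big)+\frac{\|\mathbb E\,UU^\top\|}{u^2t}.$$
This follows from Markov's inequality and $\|U-v\|^2\ge\|U\|^2-\langle U,v/\|v\|\rangle^2$. Thus $Q(r)$ is small if the error usually exceeds $r$ by a margin and has no dominant direction.

**Definition 2.4 (Optimal constant).** For $\rho\ge1$, let
$$c^*(\alpha,\rho):=\lim_{p\downarrow0}\ \liminf_{t\to\infty}\ \sup_W\ \inf\big\{\mathrm H(U,R):\ (U,R)\text{ satisfies (1)},\ Q(1)\le p\big\},$$
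where $W$ ranges over normalized dictionaries with $\lceil\rho t\rceil$ atoms.

By scaling, $c^*$ is the best constant that a dictionary can guarantee in a bound of the form "CHEM is at least $c^*$ times the unpredictable error".

## 3. Understanding the Limits of CHEM

### 3.1 Artifacts with zero score

**Theorem 3.1 (Blind artifacts).** Let $W\in\mathbb R^{n\times t}$ be arbitrary. Let $\mathcal N\subset\mathbb R^t$ be a subspace of dimension $d$, and let $n_0\le n$ be the number of atoms not orthogonal to $\mathcal N$. Suppose that $\beta\in(0,1)$ satisfies $\beta n_0<d$, and put $\Delta=1-\sqrt{\beta n_0/d}$.

Let $g$ be a standard Gaussian vector in $\mathcal N$. There is $R^*\in[0,\infty)^n$ such that the Euclidean projection $h$ of $g$ onto
$$P=\{x\in\mathcal N:\ |\langle w_j,x\rangle|\le R^*_j\text{ for all }j\}$$
has the following properties.

1. $\mathbb P(|\langle w_j,h\rangle|=R_j^*)\ge\beta$ for every $j$.
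2. $\mathbb E\|h-g\|^2\le\beta n_0$.
3. $\mathbb P\big(\|h-v\|\le\frac12\Delta\sqrt d\big)\le2e^{-\Delta^2d/32}$ for every $v\in\mathbb R^t$.

In particular, for all $\alpha\le\beta$ and $a>0$, the pair $(ah,aR^*)$ is calibrated at level $\alpha$, and $\mathrm H^\theta(ah,aR^*)=0$ for every $\theta$.

The proof is in Section 5.2. Property 3 rules out the trivial explanations of a zero score: the artifact is neither small nor concentrated near a few patterns. The next statement turns it into reconstruction problems. It also shows that the effect survives additional errors and finite calibration sets.

**Corollary 3.2.** In the setting of Theorem 3.1, let $\alpha\le\beta$ and $a>0$.

1. Let $A$ be a linear operator with null space $\mathcal N$, and let $X=AY$. There is a law of $Y$ for which the posterior mean, with calibrated constant radii, has zero CHEM. Yet every estimator has Euclidean error greater than $\frac12a\Delta\sqrt d$ with probability at least $1-2e^{-\Delta^2d/32}$.
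2. Suppose $2\alpha\le\beta$, and let $U_0$ be the residual of any model on any data distribution. Add $ah$ to its output and recalibrate with constant radii. The resulting CHEM is at most $\frac1n\sum_j\mathbb E|\langle w_j,U_0\rangle|$, whatever the amplitude $a$.
3. Let the residual be $ah$. Let each radius be the $\lceil(1-\alpha)(N+1)\rceil$-th smallest coefficient magnitude among $N\ge1/\alpha$ independent calibration samples. With probability at least $1-n\exp(-N(\beta-\alpha)^2/(2\beta))$ over these samples, almost every test image has score zero.

The proof is in Section 5.3. In part 1, the residual is independent of $X$, so exact conditional quantiles give the same constant radii. For $4\times$ super-resolution in two dimensions, $d\ge15t/16$. At $\alpha=0.01$, every dictionary of redundancy at most $93$ is therefore blind to some artifact that leaves the measurements unchanged.

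These examples do not contradict [1]. The intervals absorb the whole error, so Assumption 2.7 there fails. Likewise, the detection argument of [1, Theorem 2.6] needs a coefficient of the artifact to exceed its radius. The examples show that changing the dictionary cannot remove these conditions while the redundancy stays below $1/\alpha$.

### 3.2 Lower bounds above the threshold

**Theorem 3.3 (Lower bound for all models).** For $\kappa>1$ and $\varepsilon\in(0,1)$ there are constants $C_\kappa$ and $C_\varepsilon$, depending only on their subscripts, with the following property. Let $n=\lceil\rho t\rceil$, and suppose that one of these cases holds:

- **(i)** $\alpha\rho\ge\kappa$. Put $C=C_\kappa$ and $c=\alpha\,\ell^{-C}$.
- **(ii)** $\alpha\rho\ge C_\varepsilon\log\ell$. Put $C=C_\varepsilon$ and $c=(1-\varepsilon)\gamma(\alpha)$.

Then there is $K$, independent of $t$, such that a uniformly random tight frame $W$ satisfies the following with probability tending to one as $t\to\infty$. For all pairs $(U,R)$ obeying the right inequality in (1), all $r>0$ and all $\theta\ge Cr$,
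$$\mathrm H^\theta(U,R)\ \ge\ c\,r\,\big(1-K\,Q(r)\big).\tag{2}$$

The proof occupies Sections 5.4 and 5.5. The law of $(U,R)$ may depend on $W$, so the frame can be made public.

By Remark 2.3, the theorem gives a floor for ill-posed problems. Suppose that no estimator achieves root mean squared error below $r$ with probability above $1/(2K)$. Then every model scores at least $cr/2$, whatever its architecture and however its calibrated radii are learned.

For residuals confined to a $d$-dimensional null space, the theorem can be applied inside that space. The threshold $\alpha n=d$ in Theorem 3.1 is thus sharp as well.

### 3.3 The optimal constant

**Theorem 3.4 (Redundancy threshold).** For $\alpha\in(0,1/2)$ and $\rho\ge1$,
$$c^*(\alpha,\rho)>0\quad\Longleftrightarrow\quad\alpha\rho>1.$$
Moreover,
$$c^*(\alpha,\rho)\le\min\Big\{\gamma(\alpha),\ \Big(1-\frac1{\alpha\rho}\Big)_+\gamma(2\alpha)\Big\}.\tag{3}$$
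If $\alpha\rho\ge\kappa>1$, then $c^*(\alpha,\rho)\ge\alpha\ell^{-C_\kappa}$. Finally, $c^*(\alpha,\rho)/\gamma(\alpha)\to1$ as $\alpha\rho/\log\ell\to\infty$, uniformly in $\alpha$.

The proof is in Section 5.6.

**Remark 3.5 (The cost in localization).** Let $U$ equal $2\sqrt t$ at one uniformly random pixel and zero elsewhere, and use calibrated constant radii. Then $Q(1)\le1/t$ and $\mathrm H\le\frac{2}{n\sqrt t}\sum_j\|w_j\|_1$. A normalized dictionary that guarantees a positive constant must therefore have average $\ell_1$ norm of order $\sqrt t$. Its atoms cannot all be well localized.

## 4. Conclusions and Discussion

A fixed dictionary can make CHEM a lower bound for the unpredictable reconstruction error exactly when its asymptotic redundancy exceeds $1/\alpha$. Below that value, some artifact of arbitrary size has zero score. Well above it, random tight frames attain the best possible constant. Remark 3.5 suggests using separate dictionaries for certifying a model and for localizing its artifacts.

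Three points remain unresolved. The constant $K$ in (2) is very large, so Theorem 3.3 is an asymptotic statement and gives no numerical certificate at current image sizes. We do not determine how fast $c^*$ vanishes as $\alpha\rho\downarrow1$. We also give no explicit frame with a fast transform that attains the threshold.

## 5. Theoretical Proofs

### 5.1 Notations and standard facts

Let $\varphi$ be the density of $Z$, let $\bar F(z)=\mathbb P(Z>z)$, and let $M=\bar F/\varphi$. The Mills ratio $M$ is decreasing, and $M(z)\ge1/(1+z)$ for $z\ge0$.

We use the following classical facts, in which $g$ is standard Gaussian in $\mathbb R^d$.

- **Stein's identity.** For Lipschitz $f:\mathbb R^d\to\mathbb R^d$, $\mathbb E\langle g,f(g)\rangle=\mathbb E\operatorname{div}f(g)$.
- **Concentration.** For $1$-Lipschitz real $f$ and $u\ge0$, $\mathbb P(f(g)\ge\mathbb Ef(g)+u)\le e^{-u^2/2}$.
- **Small balls.** By Anderson's inequality and the chi-square Chernoff bound, $\mathbb P(\|g-v\|\le(1-u)\sqrt d)\le e^{-u^2d}$ for all $v$ and $u\in(0,1)$.
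- **Operator norm.** A $q\times t$ standard Gaussian matrix has norm above $\sqrt q+\sqrt t+u$ with probability at most $e^{-u^2/2}$.
- **Nets.** A subset of a ball of radius $b$ in $\mathbb R^d$ contains a $\delta$-net with at most $(1+2b/\delta)^d$ points.
- **Poincaré–Miranda.** A continuous $f:[0,b]^n\to\mathbb R^n$ has a zero if, for each $j$, $f_j\ge0$ on $\{x_j=0\}$ and $f_j\le0$ on $\{x_j=b\}$.

### 5.2 Proof of Theorem 3.1

Give radius zero to the atoms orthogonal to $\mathcal N$, for which property 1 is then trivial. Replace the other atoms by their projections onto $\mathcal N$. We may thus work in $\mathbb R^d$ with $n_0$ nonzero atoms.

**Step 1: a penalized projection.** For $k\in\mathbb N$ and $R\in[0,\infty)^{n_0}$, let $F_{k,R}(g)$ be the unique minimizer of
$$\tfrac12\|x-g\|^2+\tfrac k2\sum_j(|\langle w_j,x\rangle|-R_j)_+^2.$$
Then $F_{k,R}$ is the inverse of
$$D_{k,R}(x)=x+k\sum_j\operatorname{sgn}(\langle w_j,x\rangle)\,(|\langle w_j,x\rangle|-R_j)_+\,w_j.$$
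The map $D_{k,R}$ is Lipschitz and piecewise affine. It is the identity plus the gradient of a convex function, so $F_{k,R}$ is $1$-Lipschitz. Also $F_{k,R}(0)=0$, whence $\|F_{k,R}(g)\|\le\|g\|$. Since $D_{k,R}$ maps null sets to null sets, $F_{k,R}(g)$ has a density. Finally,
$$\|F_{k,R}(g)-F_{k,R'}(g)\|\le\sup_x\|D_{k,R}(x)-D_{k,R'}(x)\|\le k\sum_j|R_j-R'_j|\,\|w_j\|.$$

**Step 2: equalizing the constraints.** Put $p_j(R)=\mathbb P(|\langle w_j,F_{k,R}(g)\rangle|>R_j)$. By Step 1 and dominated convergence, $p_j$ is continuous. It equals $1$ when $R_j=0$.

Choose $b>0$, independently of $k$, with $\mathbb P(\|w_j\|\|g\|>b)\le\beta$ for all $j$. Then $p_j\le\beta$ when $R_j=b$. The Poincaré–Miranda theorem gives $R^{(k)}\in[0,b]^{n_0}$ with $p_j(R^{(k)})=\beta$ for all $j$.

**Step 3: counting active constraints.** Let $x_k=F_{k,R^{(k)}}(g)$ and $J_k=\{j:|\langle w_j,x_k\rangle|>R_j^{(k)}\}$. Almost surely, the Jacobian of $g\mapsto g-x_k$ is
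$$I-\Big(I+k\sum_{j\in J_k}w_jw_j^\top\Big)^{-1}.$$
This matrix has eigenvalues in $[0,1]$ and rank at most $|J_k|$. The formula for $D_{k,R}$ shows that $\langle x_k,g-x_k\rangle\ge0$. Stein's identity now gives
$$\mathbb E\|g-x_k\|^2\le\mathbb E\langle g,g-x_k\rangle\le\mathbb E|J_k|=\beta n_0.\tag{4}$$

**Step 4: removing the penalty.** Pass to a subsequence along which $R^{(k)}\to R^*$. We claim that $x_k\to h$ for every $g$.

The sequence $(x_k)$ is bounded. Comparison with $x=0$ shows that its penalty is at most $\frac12\|g\|^2$, so every limit point lies in $P$. For $0<s<1$, the point $sh$ has zero penalty for all large $k$. This includes the indices with $R_j^*=0$, for which $\langle w_j,h\rangle=0$. Hence $\limsup\|x_k-g\|\le\|sh-g\|$. Letting $s\uparrow1$ and using uniqueness of the projection proves the claim.

If $j\in J_k$ for infinitely many $k$, then $|\langle w_j,h\rangle|=R_j^*$. This event has probability at least $\beta$ by the reverse Fatou lemma, which proves property 1. Fatou's lemma and (4) prove property 2.

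**Step 5: spread of the artifact.** It suffices to consider $v\in\mathcal N$. The function $\|g-h\|=\operatorname{dist}(g,P)$ is $1$-Lipschitz, and its mean is at most $(1-\Delta)\sqrt d$. Outside an event of probability at most $2e^{-\Delta^2d/32}$, we therefore have
$$\|g-h\|<(1-\tfrac34\Delta)\sqrt d\quad\text{and}\quad\|g-v\|>(1-\tfrac14\Delta)\sqrt d.$$
The triangle inequality gives property 3. The last assertion follows from $h\in P$ and property 1. ∎

### 5.3 Proof of Corollary 3.2

*Part 1.* Let $Y=Y_0-ah$, where $Y_0\in\mathcal N^\perp$ is integrable and independent of $h$. The data determine $Y_0$ and are independent of $h$. Since $P=-P$, the law of $h$ is symmetric. So the posterior mean is $Y_0$, and its residual is $ah$. For any other estimator, apply property 3 conditionally on $X$ and on the estimator's internal randomness.

*Part 2.* Fix $j$, let $q$ be the new radius, and put
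$$u=|\langle w_j,U_0\rangle|,\qquad D=(aR_j^*-q)_+,\qquad E=\{|\langle w_j,U_0+ah\rangle|>q\}.$$
On $E$, which has probability at most $\alpha$, the excess over $q$ is at most $D+u$. On $\{|\langle w_j,h\rangle|=R_j^*\}\setminus E$, which has probability at least $\beta-\alpha\ge\alpha$, we have $u\ge D$. The expected excess is therefore at most
$$\alpha D+\mathbb E[u\mathbf 1_E]\le\mathbb E[u\mathbf 1_{E^c}]+\mathbb E[u\mathbf 1_E]=\mathbb Eu.$$

*Part 3.* The $j$-th radius equals $aR_j^*$ once at least $\lfloor\alpha(N+1)\rfloor$ samples attain that value. More than $\alpha N$ such samples suffice. Their number is binomial with success probability at least $\beta$. Apply the Chernoff bound and a union bound over $j$. ∎

### 5.4 A covering property of Gaussian frames

Fix $\rho>1$. Let $G$ be an $n\times t$ standard Gaussian matrix with rows $G_j$, where $n=\lceil\rho t\rceil$. "With high probability" means with probability tending to one as $t\to\infty$. All constants are independent of $t$.

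Part (b) of the first lemma is a form of [15, Theorem 1.1]. We include a proof.

**Lemma 5.1.** Each of the following holds with high probability, simultaneously for all $v\ne0$.

- **(a)** For $\zeta\in(0,1)$, put $L(\zeta)=(\zeta\rho)^{-1/2}+3\sqrt{\log(e/\zeta)}$. At most $\zeta n$ indices satisfy $|\langle G_j,v\rangle|>L(\zeta)\|v\|$.
- **(b)** For $\tau'\in(1/\rho,1]$, there is a constant $c_0>0$ such that fewer than $\tau'n$ indices satisfy $|\langle G_j,v\rangle|\le c_0\|v\|$.

*Proof.* (a) Let $q=\lceil\zeta n\rceil$. A violation gives a $q\times t$ submatrix of norm greater than
$$L(\zeta)\sqrt q\ge\sqrt q+\sqrt t+2\sqrt{q\log(e/\zeta)}.$$
Each submatrix has this property with probability at most $(e/\zeta)^{-2q}$, and there are at most $(e/\zeta)^q$ of them.

(b) Choose $\zeta$ with $\tau''=\tau'-\zeta>1/\rho$. For $c_0<1/2$, take a $(c_0/L(\zeta))$-net of the unit sphere. By (a), a violation gives a net point with at least $\tau''n$ coefficients of magnitude at most $2c_0$. This has probability at most
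$$\big[(3L(\zeta)/c_0)^{1/\rho}\cdot2\,(2c_0)^{\tau''}\big]^n,$$
which tends to zero if $c_0$ is small enough. ∎

Now fix parameters $\eta\in(0,1]$, $T\ge2$, $\lambda\in(0,2]$ and $\tau>1/\rho$. Define
$$\chi_\eta(u)=\mathbf 1_{\{u\ge-\eta\}}\big(1-\min\{(u-\eta)_+,T\}\big),$$
and define $\chi_0$ by the same formula with $\eta=0$. Both functions take values in $[1-T,1]$, and
$$\min\{u_+,T\}=\mathbf 1_{\{u\ge0\}}-\chi_0(u),\qquad \chi_0(u)\le\chi_\eta(u')\ \text{ if }|u-u'|\le\eta.\tag{5}$$

For an interval $J=[J^-,J^+]$, let $\operatorname{sd}(y,J)=\max\{y-J^+,J^--y\}$ be the signed distance. For a box $B=\prod_jJ_j$, put
$$S_\eta(x,B)=\frac1n\sum_j\chi_\eta\big(\operatorname{sd}(\langle G_j,x\rangle,J_j)/\lambda\big),\qquad \mathcal A(B)=\{x:S_0(x,B)\ge\tau+\eta\alpha\}.$$
By (5), $\mathcal A(B)$ consists of the vectors that are flagged often while contributing little excess. We will show that it is covered by boundedly many balls.

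For $s>0$ and $\sigma\ge1$, let
$$m(s,\sigma)=2\sup_{z\in\mathbb R,\ \sigma'\ge\sigma}\mathbb E\big[e^{s\chi_\eta(\sigma'(Z-z)/\lambda)}-1\big],\qquad I(\sigma)=\sup_{s>0}\big(s\tau-m(s,\sigma)\big).$$
The smaller of $y-J^+$ and $J^--y$ is nonpositive, and $\chi_\eta\ge0$ on $(-\infty,0]$. With $f(u)=e^{s\chi_\eta(u/\lambda)}-1$, it follows that $f(\operatorname{sd}(y,J))\le f(y-J^+)+f(J^--y)$. Hence every Gaussian variable $y$ with standard deviation at least $\sigma$, and every interval $J$, satisfy
$$\mathbb E\,e^{s\chi_\eta(\operatorname{sd}(y,J)/\lambda)}\le1+m(s,\sigma)\le e^{m(s,\sigma)}.\tag{6}$$

Finally, set
$$\zeta=\frac{\eta\alpha}{2T},\qquad L=L(\zeta),\qquad\delta=\frac{\eta\lambda}{2L}\le\frac\eta3,\qquad\Theta_\sigma=\frac{9\sigma}\delta.$$

**Proposition 5.2.** Suppose that, for some $\omega>0$,
$$\rho\,I(\sigma)\ge(1+\omega)\log\Theta_\sigma\qquad\text{for all }\sigma\ge1.\tag{7}$$
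Then there is a constant $K_0$ such that, with high probability, every set $\mathcal A(B)$ is covered by $K_0$ closed balls of radius $1+\eta$.

*Proof.* We may assume $\tau\le1$, since otherwise $\mathcal A(B)$ is empty. We work on the events of Lemma 5.1, for the finitely many parameters used below.

**Step 1: discretization at one scale.** Let $\sigma\in\{1,2,4,\dots\}$. Fix a $\delta$-net $\Lambda_\sigma$ of the ball $\{\|x\|\le4\sigma\}$ with at most $\Theta_\sigma^t$ points.

Given a box $B$, clip its endpoints to $[-D,D]$, where $D=4L\sigma+(T+1)\lambda$. Then round them towards zero to multiples of $\eta\lambda/2$, and call the result $B'$. Each endpoint has at most $1+8\sigma/\delta+4(T+1)/\eta\le\Theta_\sigma^{k_0}$ possible values, where $k_0$ does not depend on $\sigma$. So there are at most $\Theta_\sigma^{2k_0n}$ boxes $B'$.

Let $x\in\mathcal A(B)$ with $\|x\|\le4\sigma$, and let $x'\in\Lambda_\sigma$ be within $\delta$ of $x$. By Lemma 5.1(a), all but $2\zeta n$ indices satisfy
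$$|\langle G_j,x\rangle|\le4L\sigma\quad\text{and}\quad|\langle G_j,x-x'\rangle|\le\eta\lambda/2.$$
For these indices, clipping leaves the summand of $S_0(x,B)$ unchanged, because $\chi_0$ is constant on $(-\infty,0)$ and on $[T,\infty)$. Rounding the endpoints and replacing $x$ by $x'$ then changes the signed distance by at most $\eta\lambda$. By (5),
$$S_\eta(x',B')\ge S_0(x,B)-2\zeta T\ge\tau.\tag{8}$$

**Step 2: covering at one scale.** Call a tuple $(x_1,\dots,x_k)\in\Lambda_\sigma^k$ *spread* if each $x_i$ is at distance at least $\sigma$ from the span of its predecessors. Given the earlier coefficients in row $j$, the variable $\langle G_j,x_i\rangle$ is then Gaussian with standard deviation at least $\sigma$.

Fix a spread tuple and a box $B'$. Applying (6) successively in each of the independent rows, and then Markov's inequality, gives
$$\mathbb P\big(S_\eta(x_i,B')\ge\tau\text{ for all }i\in[k]\big)\le e^{-knI(\sigma)}\le\Theta_\sigma^{-kn(1+\omega)/\rho}.$$
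There are at most $\Theta_\sigma^{kn/\rho+2k_0n}$ choices of the tuple and the box. Take $k=\lceil\rho(2k_0+1)/\omega\rceil$. The union bound is then at most $\Theta_\sigma^{-n}$, and its sum over $\sigma$ tends to zero. We may thus assume that no such tuple and box exist at any scale.

For a given $B$, take a maximal spread tuple among the net points with $S_\eta(x',B')\ge\tau$. Its span $V$ has dimension less than $k$. By (8), every $x\in\mathcal A(B)$ with $\|x\|\le4\sigma$ is within $\sigma+\delta$ of $V$. An $(\eta\sigma/2)$-net of the ball of radius $4\sigma$ in $V$ has at most $k_1=\lceil(1+16/\eta)^k\rceil$ points. Since $\mathcal A(B)-x_0=\mathcal A(B-Gx_0)$, the argument applies around any centre. We have proved:

> $(*)$ For every box $B$ and every $\sigma\in\{1,2,4,\dots\}$, the part of $\mathcal A(B)$ in any ball of radius $4\sigma$ is covered by $k_1$ balls of radius $(1+\eta)\sigma\le2\sigma$.

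**Step 3: no rapidly growing sequences.** Choose $\xi>0$ with $\tau'=\tau-2\xi>1/\rho$, and let $c_0$ be given by Lemma 5.1(b). Put $p=\lceil2/\xi\rceil$ and $L'=L(\xi/p)$. Fix a power of two $\Gamma\ge8$ with $\Gamma>(2\lambda+L')/c_0$.

We claim that $\mathcal A(B)$ contains no points $x_0,\dots,x_p$ whose distances $d_i=\|x_i-x_0\|$ satisfy $d_1\ge\Gamma$ and $d_{i+1}\ge\Gamma d_i$ for $1\le i<p$.

Call an endpoint of $J_j$ a *contact* of $x$ if $\langle G_j,x\rangle$ is within $\lambda$ of it. Since $\chi_0\le\mathbf 1_{[0,1]}$, each $x\in\mathcal A(B)$ has a contact at no fewer than $\tau n$ indices. There are $2n$ endpoints in total. If such a sequence exists, then for some $i\in[p]$ at most $2n/p\le\xi n$ contacts of $x_i$ are not contacts of an earlier point. At least $(\tau-\xi)n$ indices therefore satisfy
$$|\langle G_j,x_i-x_0\rangle|\le2\lambda+\max_{l<i}|\langle G_j,x_l-x_0\rangle|.$$
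By Lemma 5.1(a), the maximum is at most $L'd_{i-1}$ outside $\xi n$ indices. So at least $\tau'n$ indices satisfy
$$|\langle G_j,x_i-x_0\rangle|\le(2\lambda+L')d_i/\Gamma<c_0d_i.$$
This contradicts Lemma 5.1(b).

**Step 4: combining the scales.** Let $F\subset\mathcal A(B)$ be a finite set whose pairwise distances are at least $\Gamma$. Suppose that it has at least two points, and let $D_F$ be its diameter. Let $\sigma$ be the largest power of two not exceeding $\max\{1,D_F/(8\Gamma)\}$.

Then $F$ lies in a ball of radius $16\Gamma\sigma$. Iterating $(*)$ covers it by $k_2=k_1^{\log_2(8\Gamma)}$ balls of radius $2\sigma$. Their diameter is at most $D_F/(2\Gamma)$, or else it equals $4$ and each contains at most one point of $F$. In both cases, $F$ has a subset of size at least $|F|/k_2$ and diameter at most $D_F/(2\Gamma)$.

If $|F|\ge k_2^p$, repetition gives $F=F_p\supset\dots\supset F_0$ with
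$$|F_i|\ge k_2^i,\qquad\operatorname{diam}F_{i-1}\le\frac{\operatorname{diam}F_i}{2\Gamma}.$$
Pick $x_0\in F_0$, and for $i\ge1$ pick $x_i\in F_i$ with $\|x_i-x_0\|\ge\frac12\operatorname{diam}F_i>0$. This is a sequence excluded by Step 3.

A maximal $\Gamma$-separated subset of $\mathcal A(B)$ thus has fewer than $k_2^p$ points. The balls of radius $\Gamma$ around these points cover $\mathcal A(B)$. A bounded number of further applications of $(*)$ reduces the radius to $1+\eta$. ∎

### 5.5 Proof of Theorem 3.3

**Step 1: from covering to CHEM.** Assume (7). Let $\Sigma=G^\top G/n$ and $W=G\Sigma^{-1/2}/\sqrt t$. This is a uniformly random tight frame, and $\|\Sigma^{1/2}\|\le1+2\rho^{-1/2}$ with high probability. Fix a realization for which this bound and Proposition 5.2 hold. Put
$$\nu=(1+2\eta)(1+2\rho^{-1/2}),\qquad r_0=\frac r\nu,\qquad x=\frac{\Sigma^{-1/2}U}{r_0\sqrt t},\qquad B=\prod_j\Big[-\frac{R_j}{r_0},\frac{R_j}{r_0}\Big].$$
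Then $\langle w_j,U\rangle=r_0\langle G_j,x\rangle$.

If $x\in\mathcal A(B)$, then $U$ lies in one of $K_0$ open balls of radius $r\sqrt t$ whose centres depend only on $R$. Consequently,
$$\mathbb P(x\in\mathcal A(B))\le K_0\,\mathbb E\sup_v\mathbb P\big(\|U-v\|<r\sqrt t\mid R\big)=K_0Q(r).$$
For the equality, note that the balls are open. The supremum may therefore be restricted to a countable dense set, from which a near-maximizer can be selected measurably.

We have $S_0(x,B)\le\tau+\eta\alpha+\mathbf 1_{\mathcal A(B)}(x)$. For $\theta\ge2Tr\ge T\lambda r_0$, the identity in (5) and the right inequality in (1) give
$$\mathrm H^\theta(U,R)\ge\lambda r_0\big(\alpha-\mathbb ES_0(x,B)\big)\ge\frac{\lambda r}\nu\big(\alpha-\tau-\eta\alpha-K_0Q(r)\big).\tag{9}$$
It remains to choose parameters that satisfy (7) and $\lambda(\alpha-\tau-\eta\alpha)/\nu\ge c$. Then (2) holds with $K=K_0/(\alpha-\tau-\eta\alpha)$, since it is trivial when its right side is negative.

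**Step 2: a bound at large scales.** We show that
$$I(\sigma)\ge\tau\log\frac\sigma{16\lambda\ell}-\alpha\qquad\text{if }\sigma\ge16e\lambda\ell.\tag{10}$$

For $u\le\ell$ we have $M(u)\ge1/(2\ell)$, and for $u>\ell$ we have $\varphi(u)\le\varphi(\ell)$. Thus $\varphi(u)\le2\ell\bar F(u)+\varphi(\ell)$ for all $u$.

Let $\sigma'\ge\sigma$ and $z'=z-\eta\lambda/\sigma'$. The variable $\chi_\eta(\sigma'(Z-z)/\lambda)$ vanishes for $Z<z'$, is always at most $1$, and is at most $-1$ for $Z>z'+4\lambda/\sigma'$. The window between these two thresholds has probability
$$p_1\le\frac{4\lambda}\sigma\big(2\ell\bar F(z')+\varphi(\ell)\big).$$
Take $s=\log(\sigma/(16\lambda\ell))\ge1$, so that $1-e^{-s}\ge1/2$. Then
$$\mathbb E[e^{s\chi_\eta}-1]\le(e^s-1)p_1-\tfrac12(\bar F(z')-p_1)\le e^sp_1-\tfrac12\bar F(z')\le\frac{\varphi(\ell)}{4\ell}.$$
Since $\varphi(\ell)\le\alpha$, we obtain $m(s,\sigma)\le\alpha$, which proves (10).

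**Step 3: case (i).** Take
$$\eta=\frac{\kappa-1}{4\kappa},\qquad T=2,\qquad\tau=(1-2\eta)\alpha,\qquad\lambda=\ell^{-D},$$
with $D$ to be chosen. Then $\tau\ge\alpha/2$ and $\rho\tau\ge\kappa':=(\kappa+1)/2>1$. Also $\zeta\rho\ge\eta/4$, so $L/\ell$ is bounded in terms of $\kappa$.

Write $u=\log(\sigma/\lambda)\ge D\log\ell$, and recall that $\log\ell>0.6$. By (10), there is $C_1=C_1(\kappa)$ such that, for $D>C_1$ and all $\sigma\ge1$,
$$\rho I(\sigma)\ge\kappa'(u-C_1\log\ell),\qquad\log\Theta_\sigma\le u+C_1\log\ell.$$
The ratio of these bounds is at least $\kappa'(D-C_1)/(D+C_1)$. This exceeds $1$ for a large $D=D(\kappa)$, which proves (7). Finally, $\nu\le5$, so
$$\lambda(\alpha-\tau-\eta\alpha)/\nu\ge\eta\alpha\ell^{-D}/5\ge\alpha\ell^{-C_\kappa}$$
for a suitable $C_\kappa\ge2T$.

**Step 4: parameters for case (ii).** Choose $\eta\le1/10$ with $(1-11\eta)/(1+2\eta)^2\ge1-\varepsilon$. Put $M_0=M(z_\alpha)$. Since $0<z_\alpha\le\ell$, we have $1/(2\ell)\le M_0\le\sqrt{\pi/2}$.

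Let $\theta_0=M_0\log(1/\eta)$, and define
$$\psi(z)=\int_z^{z+\theta_0}\bar F(u)\,du=\mathbb E\min\{(Z-z)_+,\theta_0\},$$
$$\widetilde M(z)=\frac{\bar F(z)-\bar F(z+\theta_0)}{\varphi(z)}=\int_0^{\theta_0}e^{-zu-u^2/2}\,du.$$
Then $\widetilde M$ is decreasing and $\psi'=-\varphi\widetilde M$.

On $[z_\alpha,\infty)$ we have $(\log\bar F)'\le-1/M_0$, so $\bar F(u+\theta_0)\le\eta\bar F(u)$ there. Also $\gamma(\alpha)=2\int_{z_\alpha}^\infty\bar F$, and on this half-line $\bar F$ lies above its tangent at $z_\alpha$. These facts give
$$\widetilde M(z_\alpha)\ge(1-\eta)M_0,\qquad2\psi(z_\alpha)\ge(1-\eta)\gamma(\alpha),\qquad\gamma(\alpha)\ge\tfrac12\alpha M_0.\tag{11}$$

Now set
$$\lambda=\frac{\widetilde M(z_\alpha)}{1+3\eta},\qquad T=\frac{\theta_0}\lambda,\qquad\tau=(1+4\eta)\alpha-\frac{2\psi(z_\alpha)}\lambda.$$
Then $M_0/2\le\lambda\le M_0$ and $2\le T\le2\log(1/\eta)$.

The function $(1+3\eta)\bar F-\psi/\lambda$ has derivative $\varphi\cdot(\widetilde M-\widetilde M(z_\alpha))/\lambda$, so it is largest at $z_\alpha$. Therefore
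$$2\sup_z\big[(1+3\eta)\bar F(z)-\psi(z)/\lambda\big]=\tau-\eta\alpha.\tag{12}$$
Letting $z\to\infty$ shows that $\tau\ge\eta\alpha$. In particular, $\tau>1/\rho$ when $C_\varepsilon$ is large.

**Step 5: verifying (7) in case (ii).** For $\sigma'\ge1$ and $z'=z-\eta\lambda/\sigma'$,
$$\chi_\eta(\sigma'(Z-z)/\lambda)\le(1+2\eta)\mathbf 1_{\{Z\ge z'\}}-\min\{(Z-z')_+/\lambda,\,T\}.$$
Take $s=\eta/T^2$. Then $|s\chi_\eta|\le1$ and $s\chi_\eta^2\le\eta\mathbf 1_{\{Z\ge z'\}}$. The inequality $e^v-1\le v+v^2$ for $|v|\le1$, together with (12), gives $m(s,1)\le s(\tau-\eta\alpha)$. Hence
$$I(\sigma)\ge\eta^2\alpha/T^2\qquad\text{for all }\sigma\ge1.$$
For $\sigma\ge(32\ell e^{1/\eta})^2$, inequality (10) and $\tau\ge\eta\alpha$ also give $I(\sigma)\ge\frac12\eta\alpha\log\sigma$. Combining the two ranges,
$$I(\sigma)\ge c_\eta\,\alpha\,\frac{\log(\ell\sigma)}{\log\ell}\qquad\text{for all }\sigma\ge1,$$
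where $c_\eta>0$ depends only on $\eta$.

Since $\alpha\rho\ge1$, the ratio $L/\ell$ is bounded in terms of $\eta$. With $\lambda\ge1/(4\ell)$, this gives $\log\Theta_\sigma\le C'_\eta\log(\ell\sigma)$. So (7) holds when $\alpha\rho\ge C_\varepsilon\log\ell$ and $C_\varepsilon$ is large.

Enlarge $C_\varepsilon$ so that also $C_\varepsilon\ge4\log(1/\eta)\ge2T$ and $\rho\ge\eta^{-2}$. Then $\nu\le(1+2\eta)^2$. By (11),
$$\lambda(\alpha-\tau-\eta\alpha)=2\psi(z_\alpha)-5\eta\alpha\lambda\ge(1-11\eta)\gamma(\alpha).$$
Dividing by $\nu$ leaves at least $(1-\varepsilon)\gamma(\alpha)$, as required in (9). ∎

### 5.6 Proof of Theorem 3.4

Theorem 3.3 with $r=1$ and $\theta=\infty$ gives $c^*(\alpha,\rho)\ge c$ in each of its two cases. All assertions therefore follow once (3) is proved. Let $W$ be any normalized dictionary with $n=\lceil\rho t\rceil$ atoms. We use two pairs.

*The Gaussian pair.* For $\alpha'\in(0,1)$ and $\varepsilon>0$, take $U=(1+\varepsilon)g$ with $g$ standard Gaussian in $\mathbb R^t$, and $R_j=(1+\varepsilon)z_{\alpha'}\|w_j\|$. This pair is calibrated at level $\alpha'$, and $Q(1)\to0$ by the small ball bound. By Cauchy–Schwarz,
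$$\mathrm H=(1+\varepsilon)\gamma(\alpha')\,\frac1n\sum_j\|w_j\|\le(1+\varepsilon)\gamma(\alpha').$$
Taking $\alpha'=\alpha$ and $\varepsilon\downarrow0$ proves $c^*\le\gamma(\alpha)$.

*The blind pair.* For $0<\beta<1/\rho$ and large $t$, apply Theorem 3.1 with $\mathcal N=\mathbb R^t$ and $a=2/\Delta$. Here $\Delta$ is bounded away from zero, uniformly in $W$. So $Q(1)\le2e^{-\Delta^2t/32}\to0$ and $\mathrm H=0$. If $\alpha\rho<1$, the choice $\beta=\alpha$ gives $c^*=0$.

Suppose now that $\alpha\rho\ge1$, and let $\beta<1/\rho\le\alpha$. Use the Gaussian pair at level $2\alpha$ with probability $\pi=(\alpha-\beta)/(2\alpha-\beta)\le1/2$, and the blind pair otherwise. For every $j$,
$$\mathbb P(|\langle w_j,U\rangle|>R_j)\le2\alpha\pi\le\alpha,\qquad\mathbb P(|\langle w_j,U\rangle|\ge R_j)\ge2\alpha\pi+(1-\pi)\beta=\alpha.$$
The mixture is thus calibrated at level $\alpha$. We still have $Q(1)\to0$, even if the predictor is told which pair was used. Its score is at most
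$$\pi(1+\varepsilon)\gamma(2\alpha)\le(1-\beta/\alpha)(1+\varepsilon)\gamma(2\alpha).$$
Letting $\beta\uparrow1/\rho$ and $\varepsilon\downarrow0$ proves (3). ∎
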